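# On the Number of Relevant Documents Among the Top K

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retrieval system scores relevant and irrelevant documents according to two probability distributions and returns the K documents with the highest scores. Madigan, Vardi and Weissman (2003) expressed the distribution of the number of relevant documents returned, and hence the expected precision P@K, as a single integral. Their proof separates two ways in which order statistics can interlace and evaluates a triple integral for each.

We derive the formula in a few lines by comparing two independent random variables, a minimum and a maximum. The proof needs no case distinction and no joint density. We also correct a misprint in the published statement. The same argument covers arbitrary continuous scores, gives the two closed-form examples, and yields the limit of P@K in large collections.

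## 1 Introduction

Precision among the first K documents tends to be higher in a large collection than in a sample from it (Hawking *et al.*, 1999). Madigan, Vardi and Weissman (2003), henceforth MVW, studied this effect in a model with independent scores. Their main result, Proposition 2.1, gives the exact distribution of the number of relevant documents among the first K.

This note does the following:

- It proves that result using only the distributions of a minimum and a maximum of independent variables.
- It applies the same argument to general continuous scores, to the two examples of MVW, and to their mixture model.

The idea is to name a set of K documents in advance and ask whether its worst member beats the best of the others. This device is old. It is used for the probability of correct selection in ranking problems (Bechhofer, 1954), and for the probability of an unordered sample generated by Gumbel scores (Kool *et al.*, 2020). Our contribution is to use it in place of the order statistics calculation of MVW.

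Section 2 contains the model and the proof. Sections 3 and 4 treat examples and limits, and Section 5 compares the proof with earlier arguments.

## 2 Mathematical Framework and Key Results

Let $X_1,\ldots,X_M\sim F$ be the scores of the irrelevant documents and $Y_1,\ldots,Y_N\sim G$ those of the relevant ones. All scores are independent, and $F$ and $G$ are continuous. Let $T_K$ count the relevant documents among the $K$ highest scoring, so that $\mathrm{P@}K=ET_K/K$. Unless stated otherwise, $1\le K\le\min(M,N)$. We write $\ell=K-k$, $\bar F=1-F$, and so on.

Like MVW, we pass to the uniform scale by applying $G$ to every score. Put $G^{-1}(t)=\inf\{x:G(x)\ge t\}$. Then $G(Y_j)$ is uniform on $[0,1]$, and

$$P\{G(X_i)<t\}=F(G^{-1}(t))=:H(t),\qquad 0<t<1.$$

MVW use $h=H'$ as a density for $H$. We make this assumption explicit, in a form that also allows an atom at zero:

$$\bar H(t)=\int_t^1h(s)\,ds,\qquad 0<t<1. \tag{1}$$

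The transformation is monotone. Almost surely it creates ties only at zero and leaves at least $N\ge K$ scores positive. So the top $K$ documents are unchanged and still score strictly above the rest.

### 2.1 A General Expression for P@K

**PROPOSITION 2.1** (MVW). *Under (1), for $k=0,\ldots,K$,*

$$P\{T_K=k\}=\binom Nk\binom M\ell\int_0^1t^{N-k}(1-t)^kH(t)^{M-\ell}\bar H(t)^\ell\left[\frac{\ell\,h(t)}{\bar H(t)}+\frac k{1-t}\right]dt. \tag{2}$$

*Here $\ell\bar H^\ell/\bar H$ means $\ell\bar H^{\ell-1}$, and is zero if $\ell=0$.*

PROOF. There are $\binom Nk\binom M\ell$ sets of $k$ relevant and $\ell$ irrelevant documents, each equally likely to be the top $K$. Fix one. On the uniform scale, let $U$ be the lowest score inside it and $V$ the highest score outside it. The set is the top $K$ exactly when $V<U$, so

$$P\{T_K=k\}=\binom Nk\binom M\ell P\{V<U\}. \tag{3}$$

The variables $U$ and $V$ are independent, since they involve different documents, and for $0<t<1$,

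$$P\{U>t\}=(1-t)^k\bar H(t)^\ell,\qquad P\{V<t\}=t^{N-k}H(t)^{M-\ell}.$$

Condition on $U$. The value $U=0$ contributes nothing, so

$$P\{V<U\}=-\int_0^1t^{N-k}H(t)^{M-\ell}\,\frac d{dt}\Big[(1-t)^k\bar H(t)^\ell\Big]\,dt. \tag{4}$$

The product rule gives (2). ∎

The statement printed in MVW has $h/H$ where (2) has $h/\bar H$. This is a misprint, and their own equation (4) agrees with our (2). For $F=G$, $M=N=2$, $K=1$ and $k=0$, the probability is $1/2$ by symmetry. Formula (2) gives $2\int_0^1t^3\,dt=1/2$, whereas the printed version gives $2\int_0^1t^2(1-t)\,dt=1/6$.

### 2.2 Arbitrary Continuous Scores

Assumption (1) cannot simply be dropped from Proposition 2.1, even when $F$ and $G$ have densities. If $G$ is uniform on $[0,1]$ and $F$ is uniform on $[1,2]$, then $T_K=0$ almost surely. But $h=0$, so the right side of (2) vanishes for $k=0$. The argument itself has no such restriction if we stay on the original scale.

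**PROPOSITION 2.2.** *Let $F$ and $G$ be continuous, and let $1\le K<M+N$, $0\le k\le N$ and $0\le\ell\le M$. Then*

$$
\begin{aligned}
P\{T_K=k\}&=\binom Nk\binom M\ell\int_{\mathbb R}G^{N-k}F^{M-\ell}\,d\big(1-\bar G^k\bar F^\ell\big)\\
&=\binom Nk\binom M\ell\int_{\mathbb R}\bar G^k\bar F^\ell\,d\big(G^{N-k}F^{M-\ell}\big).
\end{aligned}
\tag{5}
$$

PROOF. Define $U$ and $V$ from the original scores. Ties have probability zero, so (3) holds. The distribution functions of $U$ and $V$ are $1-\bar G^k\bar F^\ell$ and $G^{N-k}F^{M-\ell}$. Conditioning on $U$ gives the first expression, and conditioning on $V$ gives the second. ∎

## 3 Specific Examples

In each example of MVW, one of $U$ and $V$ has a beta distribution on the uniform scale, so one binomial expansion suffices. Below, $B$ is the beta function, and P@K is obtained as $K^{-1}\sum_kkP\{T_K=k\}$.

**PROPOSITION 3.1.** *Let $F$ and $G$ be exponential with rates $\lambda_x$ and $\lambda_y$. Put $\beta=\lambda_x/\lambda_y$ and $a=k+\beta\ell$. Then*

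$$P\{T_K=k\}=\binom Nk\binom M\ell\,a\sum_{j=0}^{M-\ell}(-1)^j\binom{M-\ell}jB(a+\beta j,\,N-k+1).$$

PROOF. Here $\bar H(t)=(1-t)^\beta$, so $P\{U>t\}=(1-t)^a$. Thus (4) equals

$$a\int_0^1t^{N-k}\big(1-(1-t)^\beta\big)^{M-\ell}(1-t)^{a-1}\,dt.$$

Expand the middle factor and integrate term by term. ∎

For the second example, MVW state a formula with two inner sums and omit the proof. One sum is enough.

**PROPOSITION 3.2.** *Let $F(t)=t^\theta$ and $G(t)=t^\eta$ on $[0,1]$, with $\theta,\eta>0$. Put $\alpha=\theta/\eta$ and $D=N-k+\alpha(M-\ell)$. Then*

$$P\{T_K=k\}=\binom Nk\binom M\ell\,D\sum_{j=0}^{\ell}(-1)^j\binom\ell jB(D+\alpha j,\,k+1).$$

PROOF. Here $H(t)=t^\alpha$, so $P\{V<t\}=t^D$. Conditioning on $V$ gives

$$P\{V<U\}=D\int_0^1(1-t)^k(1-t^\alpha)^\ell\,t^{D-1}\,dt.$$

Expand $(1-t^\alpha)^\ell$, integrate, and use (3). ∎

The substitution $s=t^D$ turns the last integral into the standard one for Wallenius' noncentral hypergeometric distribution (see Fog, 2008).

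## 4 Asymptotics

In the mixture model of MVW there are $n>K$ independent documents. Each is relevant with probability $p\in(0,1)$ and irrelevant with probability $q=1-p$, and its score is drawn from $G$ or $F$ accordingly. Put $H_m=pG+qF$ and $x^*=\sup\{x:H_m(x)<1\}$. The precision above a fixed threshold $x<x^*$ is

$$r(x)=p\bar G(x)/\bar H_m(x).$$

Let $Z_{K+1}$ be the $(K+1)$th highest score. By continuity, $Z_{K+1}<x^*$ almost surely. We use this score as a threshold, as is done in priority sampling (Duffield *et al.*, 2007).

**PROPOSITION 4.1.** *Put $b_k(x)=\binom Kkr(x)^k(1-r(x))^{\ell}$. Then*

$$P\{T_K=k\}=E\,b_k(Z_{K+1}),\qquad \mathrm{P@}K=E\,r(Z_{K+1}).$$

PROOF. Fix a set $S$ of $K$ documents. Let $V$ be the highest score outside $S$, and let $A_S$ be the event that $S$ is the top $K$. By independence, $P\{A_S\mid V\}=\bar H_m(V)^K$, and

$$P\{A_S,\,T_K=k\mid V\}=\binom Kk\big(p\bar G(V)\big)^k\big(q\bar F(V)\big)^\ell=b_k(V)\,P\{A_S\mid V\}.$$

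On $A_S$ we have $V=Z_{K+1}$. Hence $P\{A_S,\,T_K=k\}=E[b_k(Z_{K+1})1_{A_S}]$. Summing over $S$ proves the first formula. The second follows from $\sum_kkb_k=Kr$. ∎

**COROLLARY 4.2.** *Fix $K$.*

*(1) If $r$ is nondecreasing, then P@K is nondecreasing in $n$.*

*(2) Suppose $\bar G(x)/\bar F(x)\to c\in[0,\infty]$ as $x\uparrow x^*$. Put $p^*=pc/(pc+q)$, with $p^*=1$ if $c=\infty$. Then, as $n\to\infty$, $T_K$ converges in distribution to $\mathrm{Binomial}(K,p^*)$ and $\mathrm{P@}K\to p^*$.*

PROOF. Add documents one at a time, so that $Z_{K+1}$ never decreases. It tends to $x^*$ almost surely, because each $x<x^*$ is exceeded infinitely often. Part (1) now follows from Proposition 4.1. In part (2) we have $r(Z_{K+1})\to p^*$ almost surely, and bounded convergence applies. ∎

We claim no novelty for these conclusions. Cormack *et al.* (1999) and Hawking and Robertson (2003) explain the growth of precision along the lines of part (1). MVW obtain the limit $p^*$ for a modified precision measure, and their later paper (Madigan *et al.*, 2006) studies such limits through extreme value theory.

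## 5 Discussion

MVW sort the scores first, which makes them dependent. They then split $\{T_K=k\}$ into two interlacing events. For each event they write down the joint density of adjacent order statistics and reduce a triple integral, and finally they change variables to combine the two answers.

The shortest earlier route we know is the classical one for the two-sample median test (Mood, 1954), which adapts to any $K$. It distinguishes which sample supplies the $K$th pooled score. In each case a multinomial count gives the joint density of that score and $T_K$, and the two densities are added and integrated.

The proof in Section 2.1 dispenses with this case distinction and with both density calculations. Fixing the set before looking at the scores keeps $U$ and $V$ independent, and the only count needed is the number of sets. The two terms of (2), which both earlier routes compute separately, arise as the derivative of one product. The saving over MVW is substantial, and the saving over the classical argument is smaller.

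The accounts of Bechhofer's and Mood's arguments, of the Gumbel calculation of Kool *et al.*, and of Hawking and Robertson's explanation are from memory. We were unable to consult Madigan *et al.* (2006), so the comparison with MVW refers to the 2003 text. None of the proofs above depends on these sources.
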